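# Sufficient Sampling Techniques for Bounded-Length Light Paths in Algebraic Scenes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple importance sampling combines a given set of sampling techniques almost as well as possible, but it does not guarantee that any combination is good. The techniques of bidirectional path tracing are insufficient: their variance can grow without bound as lights shrink and surfaces become smooth. We give $O(k^4)$ techniques for each type of $k$-bounce path, and prove variance bounds for their unbiased combination that do not depend on roughness, light size, or aperture. Each technique samples all but four of the path's random variables and finds all nonsingular solutions for the other four.

Consider paths of at most $k$ bounces among $P$ planar or quadric surfaces. For uniform or GGX lobes, the largest value the estimator can ever take, integrated over all camera rays, is at most $(cP)^{k+1}$ times the emitted power, where $c$ is an absolute constant. If the geometry is fixed, then at every camera ray outside an algebraic hypersurface, one finite bound holds for all radially decreasing lobes at once. Both results follow from general theorems about the output densities of straight-line programs, and in that setting no nondegenerate technique can be dropped. For linear maps with Cauchy lobes and no occlusion, we prove that no balance heuristic sample exceeds the true integral. A special case is Reisner's inequality for zonotopes.

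**CR Categories:** I.3.7 [Computer Graphics]: Three-Dimensional Graphics and Realism; G.3 [Probability and Statistics]: Probabilistic Algorithms.

**Additional Keywords:** multiple importance sampling, caustics, specular paths, conditional Monte Carlo, real algebraic geometry.

## 1 Introduction

A renderer should not break when an artist polishes a surface or shrinks a lamp. Yet such changes can increase the noise of standard unbiased algorithms by an arbitrary factor. The light concentrates on paths that are almost never sampled, and the few samples that find them appear as very bright spots.

Veach and Guibas [24] called an estimator *robust* if its variance stays low over a broad class of integrands, and they proposed a way to build one. Write the integrand as a product, sample various subsets of its factors, and combine the samples with the balance or power heuristic. Their theorems concern the last step. They compare one weighting with another, as do later results on optimal weights [18]. If every technique is poor, these theorems give no protection. This happens in bidirectional path tracing, where it is called the *problem of insufficient techniques* [17].

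In this paper, we study the first step. Is there a finite list of subsets of factors that suffices, however sharp the factors become? There is reason for doubt, since curved surfaces produce caustics, and at a caustic the Jacobians that determine the sampling densities vanish.

For paths of bounded length, the answer is yes in two senses. The first bound is uniform over all scenes of a given combinatorial size, and it is integrated over camera rays. The second is uniform over all radially decreasing lobes in a fixed algebraic geometry, and it holds at each ray outside a hypersurface. Both control the *largest possible* value of the estimator, and hence its variance. Neither requires bounded curvature or a nondegenerate arrangement of surfaces. The constants are large, and the techniques require a complete root finder. However, we know of no earlier unbiased estimator with either guarantee.

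Sec. 2 sets up the model and shows how the usual techniques fail. Sec. 3 describes the techniques and states the theorems, whose proofs are in App. A. Sec. 4 applies them to surfaces, participating media, and general simulators. Sec. 5 discusses sharpness, earlier work, and cost.

## 2 Light transport as a product of lobes

### 2.1 Integrals for pixel values

A photon's history is determined by independent scalar variables $\xi=(\xi_1,\dots,\xi_m)$. They give its starting point, its initial direction, and the microfacet slope at each bounce. We call the probability density $g_j$ of $\xi_j$ a *lobe*. For now we fix the sequence of surfaces that the photon meets; Sec. 4.1 sums over these sequences.

The photon reaches the lens plane along a ray $y\in\mathbb R^4$, given by a position and a slope. A pixel has a central ray $b\in\mathbb R^4$, and it responds to rays $b+\eta$. The offset $\eta$ is distributed according to the aperture and the pixel filter. We include the four variables that generate $\eta$ in $\xi$, and set $\Psi(\xi)=y-\eta$. The pixel value is then the density of $\Psi(\xi)$ at $b$, with each photon weighted by the power it carries.

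In general, let $\Psi$ be a smooth map from an open subset of $\mathbb R^m$ to $\mathbb R^r$, where $m\ge r$. For each set $C$ of $r$ indices, define

$$\Delta_C=\left|\det\frac{\partial\Psi}{\partial\xi_C}\right| .$$

Let $D$ be the open set where some $\Delta_C$ is nonzero, and let $X_b=\{\xi\in D:\Psi(\xi)=b\}$. This manifold carries the measure $\mu_b$, equal to surface measure divided by $(\sum_C\Delta_C^2)^{1/2}$. If $B$ is the complement of $C$, then wherever $\Delta_C\neq0$ the variables $\xi_B$ are local coordinates on $X_b$, and $d\mu_b=d\xi_B/\Delta_C$. We wish to estimate

$$\mathcal F(b)=\int_{X_b}f\,d\mu_b,\qquad f(\xi)=h(\xi)\prod_{j=1}^m g_j(\xi_j). \tag{1}$$

The *throughput* $h$ is any Borel function with $0\le h\le H$. It includes emitted power, Fresnel factors, textures, and visibility.

By the coarea formula, $\mathcal F$ is the weighted density of the photons in $D$, so $\int\mathcal F\,db\le H$. By Sard's theorem, photons for which $\Psi$ has lower rank land on a null set and have no density. This cannot occur with positive probability if the aperture and filter have nonzero width.

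### 2.2 Programs

We measure a scene by the length of its formulas, ignoring the numbers that appear in them. A *program* of length $T$ is a sequence of $T$ steps without branches. Each step is an input, an arbitrary real constant, or an operation on earlier steps.

- An *algebraic* program uses $+$, $-$, $\times$, $1/x$ (for $x\ne0$), and $\sqrt x$ (for $x>0$).
- An *elementary* program may also use $\exp x$, $\arctan x$, $\log x$ (for $x>0$), and $\tan x$ (for $|x|<\pi/2$).

A program defines a smooth function on the open set where all its steps are legal. It *computes* a lobe $g_j$ if $g_j$ vanishes outside an open interval $I_j$, and on $I_j$ is positive and equal to the program's value.

Tracing a ray through $k$ given planes or quadrics takes $O(k+1)$ algebraic steps. Positions, curvatures, roughnesses, and light radii are all constants of the program.

### 2.3 An example: a pool of water

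Suppose light leaves a lamp, refracts into a pool, scatters from a rough floor, and refracts out toward the camera. The integrand has seven two-dimensional factors, in this order:

> lamp position, **emission direction**, water slope, **floor slope**, water slope, pixel filter, aperture.

With a small lamp, smooth water, and a sharp camera, only the two factors in bold are wide.

Bidirectional path tracing samples some factors from the left end of this list and some from the right, and then joins the two subpaths. Each of its techniques therefore leaves out two *consecutive* factors. At least one of these is sharp, and the joined path almost always misses it. The technique we need leaves out the two bold factors. It samples everything else and then solves for the emission direction and floor slope.

Adding this technique is not enough in general. Other materials call for other pairs. Also, curved water can focus light in one direction but not the other, which makes the required solve singular. For this reason we work with individual scalar variables.

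### 2.4 Our framework for robustness

We look for an *envelope*, meaning a function $M$ such that the estimator satisfies $0\le F(b)\le H\,M(b)$. If $F(b)$ is unbiased, then

$$V[F(b)]\le H\,M(b)\,\mathcal F(b). \tag{2}$$

No constant envelope can serve for all scenes and rays, because $\mathcal F(b)$ itself can be arbitrarily large at a focus. There are two natural substitutes. We can bound $\int M\,db$ uniformly over scenes, just as conservation of energy bounds $\int\mathcal F\,db$. Or we can fix the geometry and ask for a single envelope, finite almost everywhere, that serves for all materials. We obtain both.

## 3 A sufficient set of techniques

### 3.1 The techniques

There is one technique for each set $C$ of $r$ indices, giving $n=\binom mr$ in all.

> **Technique $C$.** Draw $\xi_j$ from $g_j$ for each $j\notin C$. Return the set $S_C$ of all points of $X_b$ that have these coordinates and satisfy $\Delta_C\ne0$.

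The set may be empty. Changing variables from $\xi_B$ to $\mu_b$ shows that for any Borel $\varphi\ge0$,

$$E\Big[\sum_{\xi\in S_C}\varphi(\xi)\Big]=\int_{X_b}\varphi\,p_C\,d\mu_b,\qquad p_C=\Delta_C\prod_{j\notin C}g_j . \tag{3}$$

Thus $p_C$ plays the role of the sampling density.

### 3.2 The combined estimator

We run each technique once and compute

$$F(b)=\sum_C\sum_{\xi\in S_C}w_C(\xi)\frac{f(\xi)}{p_C(\xi)},\qquad w_C=\frac{p_C^\beta}{\sum_{C'}p_{C'}^\beta}. \tag{4}$$

Here $\beta=1$ (the balance heuristic) or $\beta=2$ (the power heuristic), and points with $f=0$ are skipped. Some $p_C$ is positive wherever $f>0$, so (3) gives $E[F(b)]=\mathcal F(b)$ for every $b$. The techniques may share their random numbers.

Where $f>0$, define

$$a_C=\frac{\Delta_C}{\prod_{j\in C}g_j},\qquad J^2=\sum_Ca_C^2=\det\!\big(\Psi'\,G^{-2}\,\Psi'^{\,\mathsf T}\big), \tag{5}$$

where $\Psi'$ is the Jacobian matrix and $G=\operatorname{diag}(g_j)$. The last equality is the Cauchy–Binet formula. A term of (4) equals $h/\sum_{C'}a_{C'}$ when $\beta=1$, and $h\,a_C/J^2$ when $\beta=2$. In either case,

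$$\text{each sample value is at most } h/J. \tag{6}$$

Notice that for $\beta=2$, the sum over all $n$ techniques is a single $r\times r$ determinant.

### 3.3 A bound for all scenes

The quantity $J$ can be arbitrarily small, so the sample values can be arbitrarily large. Our first theorem says that large values are possible only at correspondingly few rays.

**Theorem 1.** *Suppose that $\Psi$ and the lobes are computed by programs of total length $T$. Then there is a measurable function $M$ such that $F(b)\le H\,M(b)$ for every throughput $h\le H$, every $b$, and every outcome of the random numbers, and*

$$\int_{\mathbb R^r}M(b)\,db\le\Gamma .$$

*Here $\Gamma=2^{O(T)}$ for algebraic programs and $\Gamma=2^{O(T^2)}$ for elementary programs. The number $\Gamma$ depends only on $T$ and $r$, and not on the constants in the programs.*

Imagine an adversary who chooses the worst random numbers separately for every camera ray. The resulting light field still has total power at most $\Gamma H$.

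Let $F_N$ be the average of $N$ independent copies of $F$. By (2) and the Cauchy–Schwarz inequality,

$$\int_{\mathcal F>0}\frac{V[F_N(b)]}{\mathcal F(b)^2}\,\mathcal F(b)\,db\le\frac{\Gamma H}{N},
\qquad
\int\sqrt{V[F_N(b)]}\,db\le H\sqrt{\frac{\Gamma}{N}} . \tag{7}$$

The first integral is the relative variance, weighted by the light that each ray carries.

The idea of the proof is to select the worst path for each $b$. These paths form an $r$-dimensional surface in $\mathbb R^m$. A change of variables bounds $\int db/J$ by the sum of the probabilities of this surface's projections onto the variables $\xi_C$, counted with multiplicity. Each probability is at most one. Each multiplicity is the number of roots of a system of equations, which can be bounded without knowing its coefficients.

### 3.4 A bound for all materials

Theorem 1 allows the troublesome rays to move when the materials change. Our second theorem follows one pixel while all the lobes vary. The lobes no longer need to be given by formulas.

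**Theorem 2.** *Let $\Psi$ be computed by an algebraic program. There are a nonzero polynomial $Q$ and a finite continuous function $M^*$ on $\{Q\ne0\}$, both depending only on $\Psi$, with the following property. For all Borel lobes satisfying*

$$|x|\,g_j(x)\le K\quad\text{for all } x \text{ and } j, \tag{8}$$

*all throughputs $h\le H$, and all $b$ with $Q(b)\neq0$, we have $F(b)\le HK^rM^*(b)$ almost surely.*

Condition (8) places no limit on sharpness. Every density that decreases away from zero satisfies it with $K=1$. Thus the lobes may approach delta functions, at unrelated rates and with changing shapes, while the estimator stays bounded.

### 3.5 Every technique is needed

A technique whose Jacobian vanishes identically returns nothing. Each of the others is indispensable for some choice of lobes.

**Theorem 3.** *Suppose that $\Delta_C(\xi^*)\neq0$, and that $h$ is continuous and positive at $\xi^*$. There are $c,\delta,\varepsilon_0>0$ and a neighborhood $W$ of $\Psi(\xi^*)$ with the following property. Let $g_j$ be uniform on an interval centered at $\xi_j^*$, with half-width $\delta$ for $j\in C$ and half-width $\varepsilon<\varepsilon_0$ for $j\notin C$. Then for every $b\in W$ we have $\mathcal F(b)\ge c$, and*

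$$V[\tilde F]\ge\Big(\frac{c}{N\varepsilon}-1\Big)\mathcal F(b)^2$$

*for every unbiased estimator $\tilde F$ that is a weighted sum of the values of $f$ from $N$ runs of techniques other than $C$.*

The weights may be negative and may depend on all the samples.

For the pool of Sec. 2.3, take flat water and a vertical path, and let $C$ consist of the emission direction and floor slope. The first moves the point on the floor, and the second steers the ray leaving it, so $\Delta_C\neq0$. Hence no weighting of the bidirectional techniques satisfies (7) with $\Gamma$ independent of $\varepsilon$.

### 3.6 Linear optics: an exact bound

When $\Psi$ is linear, as in paraxial optics, each technique solves one linear system. For Cauchy lobes we can then give the best possible constant, at every ray and relative to the true value.

**Theorem 4.** *Let $\Psi(\xi)=A\xi$ have rank $r$, let $h\equiv1$, and let the $g_j$ be Cauchy densities with arbitrary centers and widths. Then for every $b$ and every $\xi\in X_b$,*

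$$f(\xi)\le\mathcal F(b)\sum_Cp_C(\xi). \tag{9}$$

*Thus no balance heuristic sample exceeds $\mathcal F(b)$. If the techniques are run independently, the balance heuristic has $V[F(b)]\le(1-1/n)\,\mathcal F(b)^2$.*

With one sample per technique, $(1-1/n)\mathcal F^2$ is exactly the gap that [24, Thm. 1] allows between the balance heuristic and any other non-negative weighting. Here it bounds the entire variance, for any number of lobes and arbitrarily far into their tails.

Inequality (9) contains a known theorem of convex geometry. Take standard Cauchy lobes, and let $Y=\sum_j[-A_j,A_j]$ be the zonotope generated by the columns of $A$. Its volume is $2^r\sum_C\Delta_C$. Fourier inversion gives

$$\mathcal F(0)=(2\pi)^{-r}\int e^{-\sum_j|A_j\cdot t|}\,dt=(2\pi)^{-r}\,r!\,\operatorname{vol}(Y^\circ),$$

where $Y^\circ$ is the polar body. At $\xi=0$, inequality (9) therefore reads $\operatorname{vol}(Y)\operatorname{vol}(Y^\circ)\ge4^r/r!$. This is Mahler's inequality for zonotopes, proved by Reisner [21]. Our proof does not use it.

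## 4 Applications

### 4.1 Surfaces

Consider a scene with $P\ge1$ surfaces, each a Borel subset of a plane or quadric. A surface may be ideally specular, Lambertian, or a reflecting or refracting microfacet surface. Microfacet surfaces use V-groove masking [7] and have one slope distribution per surface. Albedo textures with values in $[0,1]$ are arbitrary.

There are finitely many planar lights, with total power $\Phi$. The emission of each is the product of a density for position and a density for slope about its axis. The camera is a thin lens. We use the word *profile* for any of the two-dimensional densities: light position, emission slope, microfacet slope, aperture, or pixel filter.

A *path type* specifies a light, a sequence of surfaces, and the discrete choices at each surface, such as reflection or refraction. A type with $k$ bounces has at most $2k+8$ variables, and so at most $\binom{2k+8}{4}$ techniques. We express each profile in polar coordinates. Let $F^{(k)}(b)$ be the sum of (4) over all types with at most $k$ bounces. It is an unbiased estimate of the light that reaches the pixel in at most $k$ bounces.

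**Corollary 5.** *For such scenes the following hold.*

*(a) Suppose each profile is uniform on a disc or has the GGX form $\alpha^2/\big(\pi(\alpha^2+|s|^2)^2\big)$, with arbitrary widths. Then $F^{(k)}\le\Phi M$ for a nonrandom function $M$ with $\int M\,db\le(cP)^{k+1}$, where $c$ is an absolute constant.*

*(b) Fix $k$, the surfaces and their scattering types, the refractive indices, the planes, centers and axes of the lights, the lens plane, and the focal distance. For each $b$ outside an algebraic hypersurface, there is a finite number $M^*(b)$ such that $F^{(k)}(b)\le\Phi M^*(b)$ almost surely, for every choice of radially symmetric, non-increasing profiles.*

The ray $b$ consists of a lens position and a pixel position. So for almost every lens position, the exceptional pixel centers in (b) lie on an algebraic curve in the image. At every other pixel, one bound covers GGX, Beckmann, and radially decreasing measured lobes of any roughness, with lights and apertures of any size. Specular–diffuse–specular paths are included.

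### 4.2 Participating media

Consider a point light in a homogeneous, isotropically scattering medium. The $k$-th collision occurs at $\Psi=\sum_{j\le k}t_j\omega_j$, where the distances $t_j$ are exponential and the directions $\omega_j$ are uniform. Here $r=3$, and our techniques are estimators of the kind that Deng et al. call *photon surfaces* [9]. They observed that combining several such estimators suppresses their singularities.

For the full family, Theorem 1 makes this quantitative. The estimated collision density has an envelope with integral $2^{O(k^2)}$, whatever the mean free path. Exponential lobes satisfy (8), so Theorem 2 applies as well.

### 4.3 Conditioning a simulator

Let $\Psi$ and the lobes describe any simulator covered by Theorem 1. Suppose that $\Psi$ has rank $r$ almost surely, and take $h\equiv1$. Then $\mathcal F(b)$ is the likelihood of the output $b$, and (4) estimates it without bias or a smoothing kernel.

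If $M(b)$ is available, we can also sample the inputs exactly, conditioned on the output. Run the techniques and accept at most one returned point, choosing each with probability equal to its sample value divided by $M(b)$. By (3), an accepted point has density $f/\mathcal F(b)$. The expected number of trials is $M(b)/\mathcal F(b)$. When $b$ is itself drawn from the simulator, this has mean at most $\Gamma$.

## 5 Discussion

### 5.1 Conclusions

Sampling subsets of factors does produce a robust estimator for paths of bounded length, in the two senses of Sec. 2.4. The original balance and power heuristics are enough for this. What must change is the list of subsets, which has to include every nondegenerate way of leaving out four scalar variables. Caustics need no further special treatment.

### 5.2 Sharpness of the bounds

For algebraic programs, the exponential dependence in Theorem 1 is necessary. Take $r=1$, $h\equiv1$, uniform lobes on $(-1,1)$, and

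$$\Psi=\sum_{j=1}^m\Big(\frac{3^j\xi_j}{\sqrt{\xi_j^2+\varepsilon^2}}+\frac{\xi_j}{m}\Big).$$

Consider the $2^m$ boxes on which every $|\xi_j|>1/2$. As $\varepsilon\to0$, the balance heuristic sample value tends uniformly to $1/2$ on these boxes. Their images are eventually disjoint intervals of length at least $1/2$. Hence $\Gamma\ge2^m/4$, while $T=O(m)$.

We also cannot bound the relative variance at every ray in this generality. For $\Psi=\xi_1^2+\xi_2^2$ with the same lobes, $\mathcal F(b)=\pi/4$ on $0<b<1$. Each technique returns a point with probability only $\sqrt b$, so the relative variance is at least $1/(2\sqrt b)-1$.

Finally, the constant in (9) cannot be reduced. For a sum of $m$ standard Cauchy variables, equality holds at $\xi_j=b/m$.

### 5.3 Comments on earlier work

The idea of sampling some variables and solving for the rest is not new. It is a form of conditional Monte Carlo, applied to densities by Asmussen [1] and by L'Ecuyer et al. [20]. The variance bound in [20] assumes a square-integrable bound on the conditional density, and different choices of hidden variables are combined with constant coefficients. Breiding and Marigliano [6] sample algebraic manifolds by intersecting them with random planes. The closest estimator to ours is that of Deng et al. [9], who combine different choices of solved variables by multiple importance sampling. Our contribution is the uniform bounds for the full family, and the proof that all of it is needed.

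For surfaces, paths were parameterized by half vectors in [15]. Manifold next event estimation [14] and specular manifold sampling [27] draw microfacet normals and then solve for a connecting chain, much as some of our techniques do. Fan et al. [11] control variance with precomputed, scene-specific irradiance bounds for short, purely specular chains. Vertex merging [12, 13] handles the paths of Sec. 2.3, but it is biased at every finite radius.

Several ideas in our proofs come from real geometry. For $r=1$, the surface of worst paths is the *talweg* used by D'Acunto and Kurdyka [8] to bound gradient trajectories. Lemma 6 below is a weighted version for maps, in the spirit of Yomdin's quantitative Sard theorem [26]. Replacing a program by low-degree equations follows Ben-Or [4]. Theorem 2 rests on an analogue, in logarithmic coordinates, of the Sard theorem for generalized critical values [19]. The basis used for Theorem 4 extends the one-variable Takenaka–Malmquist system [23], and it is modeled on the tiling of a zonotope by parallelepipeds [22].

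### 5.4 Solving for the missing variables

The theorems assume that each technique finds all of its solutions. For an algebraic program, these are isolated roots of $O(T)$ equations of degree at most three in $O(T)$ unknowns. Finding them reduces to univariate root finding in $2^{O(T)}$ exact arithmetic operations, whatever the coefficients [2]. Practical solvers exist for short specular chains [10].

We have not implemented the estimator. Enumerating all path types would be too slow for large meshes, and our constants come from worst-case root counts. The results show which quantities the variance can be made independent of, but they do not predict running times.

### 5.5 Future work

One open problem is whether similar bounds survive when a randomized local solver replaces the complete one. Another is to find natural conditions on a scene under which the bounds can be summed over all path lengths. A third is to find an analogue of (9) for two-dimensional GGX lobes.

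## Appendix A Proofs

Besides Sard's theorem and the area formula, we use two groups of standard facts. A solution of a square system is *nondegenerate* if the Jacobian of the system is invertible there.

**Root counts.** A system of $s$ polynomial equations of degree at most three in $s$ real unknowns has at most $3^s$ nondegenerate solutions (Bézout; see [5]). Suppose instead that the equations are polynomials of degree at most three in the unknowns $x_i$ and the functions $e^{x_i}$, $1/(1+x_i^2)$, and $\arctan x_i$. These functions form a Pfaffian chain, and there are at most $2^{O(s^2)}$ nondegenerate solutions (Khovanskii [16]). Neither bound depends on the coefficients.

**Semialgebraic sets** [5]. A set defined from semialgebraic sets by a first-order formula is semialgebraic. A semialgebraic null set lies in the zero set of a nonzero polynomial. A semialgebraic function is continuous outside a semialgebraic null set. As $R\to\infty$, a semialgebraic function of $R$ is either eventually zero or asymptotic to $cR^\gamma$, with $c\neq0$ and $\gamma$ rational.

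Theorems 1 and 2 both follow from the next lemma. The supremum of an empty set is taken to be zero.

**Lemma 6.** *Under the hypotheses of Theorem 1, let $U=D\cap\prod_jI_j$. There is a number $\kappa$, equal to $2^{O(T)}$ in the algebraic case and $2^{O(T^2)}$ in the elementary case, such that each technique returns at most $\kappa$ points of $U$, and*

$$\int_{\mathbb R^r}\ \sup_{X_b\cap U}\frac1J\ db\le n\kappa . \tag{10}$$

**Proof.** The map $\Psi$ is open on $U$, so the integrand is lower semicontinuous and hence measurable.

*Step 1: replace $U$ by a closed manifold.* Extend the program so that it also computes $q=J^2$ by (5). Reverse differentiation [3] computes each of the $r$ rows of $\Psi'$ in $O(T)$ steps, all legal wherever the original program is. So for fixed $r$, the extended program has length $O(T)$.

Introduce a variable for each step. For each step other than an input, write the appropriate equation from this list, where $u$ is the new value and $x,y$ are earlier ones:

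$$u=\text{const},\quad u=x\pm y,\quad u=xy,\quad ux=1,\quad u^2=x,$$
$$u=e^x,\quad e^u=x,\quad u=\arctan x,\quad\arctan u=x .$$

We also need some strict inequalities: each square root is positive, $q>0$, and $\xi_j\in I_j$. Write each in the form $y>0$ with $y$ affine in the variables, and replace it by the equation $ys^2=1$ with a new variable $s$.

We now have $\nu=O(T)$ variables $z$, and $\nu-m$ equations $E_i(z)=0$. Their solution set $Z$ is closed in $\mathbb R^\nu$. On $Z$, the Jacobian of the equations with respect to the non-input variables is triangular with nonzero diagonal. So $Z$ is a smooth $m$-manifold, and $z\mapsto\xi$ is a local diffeomorphism from $Z$ onto $U$. The functions $q$ and $\Psi_1,\dots,\Psi_r$ are coordinates of $z$. Since $q>0$, the gradients of the $E_i$ and the $\Psi_l$ are linearly independent on $Z$.

Let $\kappa$ be the root count above for systems with at most $2\nu$ unknowns. A point of $U$ returned by technique $C$ lifts to a nondegenerate solution of the square system $E=0$, $\Psi=b$, $\xi_B=\text{const}$. This proves the first claim.

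*Step 2: construct a surface containing nearly worst paths.* Fix $\varepsilon>0$, and define $\Theta:Z\times\mathbb R^{\nu-m+r}\to\mathbb R^\nu$ by

$$\Theta(z,\lambda,\lambda')=z+\frac1{2\varepsilon}\Big(\nabla q+\sum_i\lambda_i\nabla E_i+\sum_l\lambda'_l\nabla\Psi_l\Big).$$

By Sard's theorem, $\Theta$ has a regular value $z_0$ with $|z_0|\le1$. The domain of $\Theta$ has dimension $\nu+r$, so $\Sigma_\varepsilon=\Theta^{-1}(z_0)$ is a smooth $r$-manifold.

Suppose that $Z_b=Z\cap\{\Psi=b\}$ is nonempty. This set is closed and $q$ is positive on it, so $q+\varepsilon|z-z_0|^2$ attains its minimum over $Z_b$ at some point $z_\varepsilon$. The Lagrange condition there is exactly $\Theta=z_0$. Thus $z_\varepsilon$, together with its multipliers, lies in $\Sigma_\varepsilon$. Moreover, $q(z_\varepsilon)\le q(z)+\varepsilon(|z|+1)^2$ for every $z\in Z_b$. Therefore the function

$$\sigma_\varepsilon(b)=\sum_{\zeta\in\Sigma_\varepsilon,\ \Psi(\zeta)=b}\frac1{J(\zeta)}$$

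satisfies

$$\liminf_{\varepsilon\to0}\sigma_\varepsilon(b)\ge\sup_{X_b\cap U}\frac1J\quad\text{for every } b. \tag{11}$$

*Step 3: integrate over the surface.* On $Z$, and hence on $\Sigma_\varepsilon$, we have the identity of $r$-forms

$$d\Psi_1\wedge\dots\wedge d\Psi_r=\sum_C\det\frac{\partial\Psi}{\partial\xi_C}\,d\xi_C .$$

By (5), $\Delta_C/J\le\prod_{j\in C}g_j$. The area formula for $\Psi$ on $\Sigma_\varepsilon$ now gives

$$\int\sigma_\varepsilon\,db=\int_{\Sigma_\varepsilon}\frac{|d\Psi_1\wedge\dots\wedge d\Psi_r|}{J}\le\sum_C\int_{\Sigma_\varepsilon}\prod_{j\in C}g_j(\xi_j)\,|d\xi_C| .$$

A regular point of the map $\xi_C:\Sigma_\varepsilon\to\mathbb R^r$ with value $v$ is a nondegenerate solution of

$$E=0,\qquad\Theta=z_0,\qquad\xi_C=v .$$

This system has $2\nu-m+r\le2\nu$ equations and as many unknowns, and it has the form required for the root counts. So each $v$ has at most $\kappa$ regular preimages. By the area formula again, each term of the sum is at most $\kappa\prod_{j\in C}\int g_j=\kappa$.

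Thus $\int\sigma_\varepsilon\,db\le n\kappa$ for every $\varepsilon$. Applying Fatou's lemma along a sequence $\varepsilon\to0$, and using (11), we obtain (10). ∎

**Proof of Thm. 1:** Every point with $f>0$ lies in $U$, so (4) has at most $n\kappa$ nonzero terms. By (6), we may take $M(b)=n\kappa\sup_{X_b\cap U}1/J$. Then (10) gives $\int M\,db\le n^2\kappa^2$. Since $n\le2^m\le2^T$, this has the stated size. ∎

**Proof of Thm. 2:** Define

$$J_0^2=\sum_C\Delta_C^2\prod_{j\in C}\xi_j^2,\qquad
s_R(b)=\sup\Big\{\frac1{J_0(\xi)}:\ \xi\in X_b,\ \ \frac1R<|\xi_j|<R\ \text{ for all } j\Big\},$$

where $R>1$. The function $s_R(b)$ is non-decreasing in $R$. Call its limit $s_\infty(b)$.

Apply Lemma 6 in each of the $2^m$ orthants, using the auxiliary lobes $1/(2|x|\log R)$ on $(1/R,R)$ or $(-R,-1/R)$. These lobes are algebraic, because $\log R$ enters only as a constant. In particular, $\kappa$ does not depend on $R$. For these lobes $J=(2\log R)^rJ_0$, so

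$$\int s_R(b)\,db\le2^mn\kappa\,(2\log R)^r .$$

By Fatou's lemma, for almost every $b$,

$$\liminf_{R\to\infty}\frac{s_R(b)}{(\log R)^r}<\infty . \tag{12}$$

For such a $b$, monotonicity shows that $s_R(b)$ is finite for every $R$. It is a semialgebraic function of $R$, since $\Psi$ and $J_0$ are semialgebraic. If it were unbounded, it would grow like a positive power of $R$, which contradicts (12). Hence the semialgebraic set $\{s_\infty=\infty\}$ is null.

For each $j$, the critical values of $\Psi$ restricted to $D\cap\{\xi_j=0\}$ also form a semialgebraic null set, by Sard's theorem. Choose a nonzero polynomial $Q$ that vanishes on all these sets, and such that $s_\infty$ is continuous on $\{Q\neq0\}$.

Now let $Q(b)\ne0$, and take any lobes satisfying (8). Each set $X_b\cap\{\xi_j=0\}$ is empty or has codimension one in $X_b$, so it is $\mu_b$-null. By (3), almost surely every returned point has all its coordinates nonzero. Each technique returns at most $2^m\kappa$ such points, because the count in Lemma 6 holds in each orthant for every $R$.

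At such a point with $f>0$, condition (8) gives $a_C\ge K^{-r}\Delta_C\prod_{j\in C}|\xi_j|$. Hence $1/J\le K^r/J_0\le K^rs_\infty(b)$. By (6), the theorem holds with $M^*=2^mn\kappa\,s_\infty$. ∎

**Proof of Thm. 3:** Let $B$ be the complement of $C$, and use the maximum norm. By the implicit function theorem, we can choose $\delta$, $\varepsilon_0$, $W$, and $L$ so that the following hold.

- The box $|\xi_C-\xi_C^*|<\delta$, $|\xi_B-\xi_B^*|<\varepsilon_0$ lies in $D$. On it, $h$ and $\Delta_C$ are within a factor of two of their values at $\xi^*$.
- For $b\in W$ and $|\xi_B-\xi_B^*|<\varepsilon_0$, the equation $\Psi=b$ has exactly one solution $\xi_C=\phi(b,\xi_B)$ in this box, and $\phi$ is $L$-Lipschitz in $\xi_B$.

For $b\in W$, the integral $\mathcal F(b)$ is the average of $h/\big((2\delta)^r\Delta_C\big)$ over $\xi_B$. So it is finite and bounded below by a positive constant.

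Every point of $X_b$ with $f>0$ satisfies $|\xi_C-\phi(b,\xi_B^*)|\le L\varepsilon$. Any technique other than $C$ draws some $\xi_i$ with $i\in C$ uniformly from an interval of length $2\delta$. It therefore returns a point with $f>0$ with probability at most $L\varepsilon/\delta$. By the Cauchy–Schwarz inequality,

$$\mathcal F(b)^2\le E[\tilde F^2]\,\Pr[\tilde F\neq0]\le E[\tilde F^2]\,\frac{NL\varepsilon}{\delta}.$$

Taking $c$ small enough gives both claims. ∎

**Proof of Thm. 4:** The ratio $f/\sum_Cp_C=1/\sum_Ca_C$ is unchanged when a variable is shifted or rescaled. After translating $b$, we may therefore assume that $g_j(x)=1/\big(\pi(1+x^2)\big)$. Let $d=m-r$. If $d=0$ then (9) is an equality, so assume $d\ge1$.

Call a set $B$ a *basis* if its complement $C$ has $r$ elements and $\Delta_C\neq0$. Equivalently, the variables $\xi_B$ are affine coordinates on $X_b$. Let $v_B$ be the point of $X_b$ with $\xi_B=0$. Its other coordinates are given by $A_C^{-1}b$. For $b$ outside finitely many hyperplanes, these coordinates are nonzero for every basis. It suffices to treat such $b$. Indeed, $\mathcal F$ is continuous by dominated convergence in the variables $\xi_B$, so both sides of (9) are continuous in $\xi$ when $b=A\xi$.

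We construct an orthonormal family in the complex space $L^2(X_b,\mu_b)$. Set

$$\varphi_-(x)=1,\qquad\varphi_0(x)=\frac1{x+i},\qquad\varphi_+(x)=\frac{x-i}{x+i},$$

and for each basis define

$$e_B(\xi)=\sqrt{\frac{\Delta_C}{\pi^d}}\ \prod_{j=1}^m\varphi_{\operatorname{sign}(v_B)_j}(\xi_j).$$

The factor $\varphi_0$ occurs exactly for $j\in B$, and the other factors have modulus one. Hence $|e_B|^2=p_C$ and $\|e_B\|=1$.

*The $e_B$ are orthogonal.* Let $B\neq B'$, and put $y=v_B-v_{B'}$. Restrict $e_B\overline{e_{B'}}$ to any line $\xi+ty$ in $X_b$. Consider its $j$-th factor as a function of $x=\xi_j+ty_j$, and let $s$ and $s'$ be the signs of $(v_B)_j$ and $(v_{B'})_j$.

- If $s=s'\neq0$, the factor is $1$.
- If $s=s'=0$, then $y_j=0$ and the factor is constant in $t$.
- If $s>s'$, then $y_j>0$ and the factor is $1/(x+i)$ or $(x-i)/(x+i)$.
- If $s<s'$, then $y_j<0$ and the factor is $1/(x-i)$ or $(x+i)/(x-i)$.

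The product is thus a rational function of $t$ whose poles all lie in the open lower half-plane. Each $j$ in the symmetric difference of $B$ and $B'$ contributes a factor of order $1/|t|$, and there are at least two such indices. Closing the contour in the upper half-plane shows that the integral along the line is zero. Since $e_B\overline{e_{B'}}$ is integrable, Fubini's theorem gives $\langle e_B,e_{B'}\rangle=0$.

*Their span contains the full product.* For a set $S$ of indices, let $k_S=\prod_{j\in S}(\xi_j+i)^{-1}$. Let $\mathcal V$ be the span of the functions $k_B$, where $B$ ranges over the bases. We claim that $k_S\in\mathcal V$ whenever $S$ contains a basis, and we use induction on $|S|$.

Suppose that $S$ contains a basis $B$ and an index $j\notin B$. On $X_b$ we have $\xi_j=(v_B)_j+\sum_{l\in B}c_l\xi_l$ with real coefficients $c_l$. Thus

$$\gamma=(\xi_j+i)-\sum_{l\in B}c_l(\xi_l+i)$$

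is a constant, and its real part $(v_B)_j$ is nonzero. Multiplying by $k_S$ gives

$$\gamma\,k_S=k_{S\setminus\{j\}}-\sum_{l\in B}c_l\,k_{S\setminus\{l\}} .$$

The set $S\setminus\{j\}$ contains $B$. If $c_l\neq0$, then $S\setminus\{l\}$ contains the basis obtained from $B$ by exchanging $l$ for $j$. This proves the claim.

Since $\varphi_+=1-2i\varphi_0$, each $e_B$ is a linear combination of functions $k_S$ with $S\supseteq B$, and so $e_B\in\mathcal V$. The dimension of $\mathcal V$ is at most the number of bases. Hence the $e_B$ form an orthonormal basis of $\mathcal V$.

*Conclusion.* The function $k=k_{\{1,\dots,m\}}$ lies in $\mathcal V$ and satisfies $|k|^2=\pi^mf$. Expand it in the $e_B$. All these functions are continuous, so the expansion holds at every point, and the Cauchy–Schwarz inequality gives

$$\pi^mf(\xi)=|k(\xi)|^2\le\|k\|^2\sum_B|e_B(\xi)|^2=\pi^m\mathcal F(b)\sum_Cp_C(\xi).$$

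This is (9).

Finally, each technique returns at most one point, so its contribution lies in $[0,\mathcal F]$. If this contribution has mean $\theta_C$, its variance is at most $\mathcal F\theta_C-\theta_C^2$. Since $\sum_C\theta_C=\mathcal F$, we have $\sum_C\theta_C^2\ge\mathcal F^2/n$. Summing over the independent techniques gives the variance bound. ∎

**Proof of Cor. 5:** At each bounce, a path type records the surface, the root of the intersection equation, the side of incidence, reflection or refraction, and one of a fixed number of formulas for a tangent frame. So each light has at most $(c_1P)^j$ types with $j$ bounces, where $c_1$ is an absolute constant.

Represent each profile by its radius $\rho$ and by $t=\tan(\phi/2)$, where $\phi$ is the polar angle. These variables are independent, $t$ has density $1/\big(\pi(1+t^2)\big)$, and $\cos\phi$ and $\sin\phi$ are rational in $t$. At a Lambertian bounce we use the slope of the outgoing ray, which has the GGX density with $\alpha=1$. For a type with $j$ bounces, $\Psi$ is then an algebraic program of length $O(j+1)$ that does not depend on the profiles. As usual, exactly grazing rays carry no light. We set $h=0$ if the path is occluded, leaves one of its surfaces, or disagrees with its type.

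At a microfacet bounce, let $\omega$ be the incident direction, $\mathbf n$ the surface normal, $\mathbf m$ the microfacet normal, and $\mathcal G$ the masking term. The photon's weight is multiplied by at most

$$\frac{|\omega\cdot\mathbf m|\,\mathcal G}{|\omega\cdot\mathbf n|\,|\mathbf m\cdot\mathbf n|}$$

(see [25]). V-groove masking satisfies $\mathcal G\le2|\mathbf m\cdot\mathbf n||\omega\cdot\mathbf n|/|\omega\cdot\mathbf m|$, so this factor is at most $2$. At the other bounces the factor is at most $1$. Thus we may take $H$ to be $2^j$ times the power of the light.

For (a), the radial lobes are $2\rho/\alpha^2$ on $(0,\alpha)$ and $2\alpha^2\rho/(\alpha^2+\rho^2)^2$ on $(0,\infty)$. Both are algebraic. Summing the bounds of Theorem 1 over lights and types gives an envelope with integral at most

$$\Phi\sum_{j=0}^k(c_1P)^j\,2^j\,2^{O(j+1)}\le(cP)^{k+1}\Phi .$$

For (b), a non-increasing radial profile $u(\rho)$ has mass at least $\pi\rho^2u(\rho)$ inside radius $\rho$. Its radial lobe $g(\rho)=2\pi\rho\,u(\rho)$ therefore satisfies $\rho\,g(\rho)\le2$. The angular lobes also satisfy (8) with $K=2$. Apply Theorem 2 to each of the finitely many types, multiply the polynomials $Q$, and add the bounds. ∎
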